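\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\begin{document}

\title{The Smallest Fixed-Time Residual Set under Non-vanishing Disturbances Bounded in Moving $L^p$ Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns systems with a Lyapunov function satisfying $\dot V\le -c_1V^{1+1/\mu}-c_2V^{1-1/\mu}+d(t)$, where $\mu>1$. For constant $d$, Black, Garg and Panagou estimated a residual set and a fixed time in which it is reached. We assume only that the integral of $d^p$, $1<p<\infty$, over each time window of length $\tau$ is at most $B$, so the disturbance may be persistent and unbounded. We find the smallest residual set implied by the inequality for all $p,\tau,B$, and the least convergence time for sufficiently long windows. For $\mu\ge2$, the smallest set is itself reached in fixed time if and only if $\tau$ exceeds an explicit threshold, whereas a peak bound never gives this guarantee. If also $\tau\ge pT_0$, where $T_0$ is the nominal settling-time bound, the least time has a closed form and is below $pT_0$ for every $B$. The closed form fails for every $\mu<2$. We then give a quadratic program with input constraints and a continuous solution that keeps a control-affine system safe under such disturbances and inherits these estimates. This application assumes gradient and growth bounds, strict viability in a boundary layer, and an initial safety margin.
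\end{abstract}

\section{Introduction}

A spatiotemporal specification asks a system to stay in a safe set and to arrive at a goal set by a deadline. A common approach writes the two requirements as a control barrier function (CBF) inequality and a control Lyapunov function (CLF) inequality, and solves a quadratic program (QP) for the input \cite{ames}. The deadline enters through fixed-time stability (FxTS) \cite{polyakov}, in which the settling time has a bound independent of the initial state. QPs of this type with input constraints are developed in \cite{gap}.

When a disturbance does not vanish at the goal, one can in general only expect convergence to a residual set. Black, Garg and Panagou modeled this situation by
\begin{equation}\label{eq:bgp}
\dot V\le -c_1V^{1+1/\mu}-c_2V^{1-1/\mu}+c_3,
\end{equation}
and gave a sublevel set of $V$ together with a time by which it is reached \cite[Thm.~2]{bgp}. They applied this to a QP, taking $c_3$ to be twice the largest slack, under the hypotheses that the QP solution is continuous and that the slack dominates the disturbance \cite[Thm.~3]{bgp}. A related practical FxTS estimate appears in \cite{jiang}. Fixed-time input-to-state stability \cite{lopez,tang} gives bounds in terms of the supremum norm of the input, and settling-time bounds for unperturbed inequalities are refined in \cite{aldana,chen}. On the synthesis side, the authors of \cite{gp} treat bounded disturbances and estimation errors, and those of \cite{dorsey} treat unknown parameters.

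For constant $c_3$, the best possible estimate follows from the comparison principle (Lemma~\ref{lem:peak}), and it has two drawbacks. The residual set is determined by the peak of the perturbation, however brief that peak is. Moreover, the smallest residual set need not be reached in any finite time. Estimates in terms of integrals and averages of the input are familiar in input-to-state stability \cite{sontag,angeli}, but we know of no optimal ones for FxTS.

In this paper, we replace $c_3$ by a function $d(t)\ge0$ with $\int_t^{t+\tau}d^p\le B$, and we allow a general decay rate $\alpha(V)$ with nominal settling-time bound $T_0$. Theorem~\ref{th:level} gives the smallest residual set for every window length. Theorem~\ref{th:time} gives the least convergence time for long windows. When $\alpha^2$ is convex, which for \eqref{eq:bgp} means $\mu\ge2$, Theorem~\ref{th:main} evaluates this time in closed form and decides exactly when the smallest set is reached in fixed time. In that case we obtain
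\begin{equation}\label{eq:intro}
\frac{p^p}{(p-1)^{p-1}}\int_0^{V(x(t))}\alpha(s)^{p-1}ds\;\le\;\int_{t-pT_0}^{t}d(t')^p\,dt',\qquad t\ge pT_0 .
\end{equation}
This bound contains neither the initial state nor any disturbance older than $pT_0$. Its left side cannot be increased, and $pT_0$ cannot be decreased. Throughout, optimality refers to the class of all systems that satisfy the Lyapunov inequality.

Some of our tools are classical. The left side of \eqref{eq:intro} is a required supply in the sense of Willems \cite{willems} and, for $p=2$, a quasipotential \cite{fw}. Lemma~\ref{lem:energy} is the usual calibration argument at a constant value of the Hamiltonian. Competition between optimal paths that do and do not rest at an equilibrium also occurs in the study of dry friction \cite{bct}. Our contributions are the optimal sets and times and the two thresholds, in $\tau$ and in $\mu$.

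Section~\ref{sec:prelim} sets up the problem and states the lemmas. Section~\ref{sec:main} proves the stability results, and Section~\ref{sec:qp} applies them to a QP. Section~\ref{sec:ex} gives an example and a comparison with \cite{bgp}, and Section~\ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $s_+=\max\{0,s\}$, $\|\cdot\|$ for the Euclidean norm, and $L_fV=\nabla V^Tf$.

\subsection{Fixed-Time Stability}

We call a continuous function $\alpha:[0,\infty)\to[0,\infty)$ a \emph{fixed-time rate} if $\alpha(0)=0$, $\alpha$ is $C^1$ with $\alpha'>0$ on $(0,\infty)$, and
\[
\Theta(v)=\int_0^v\frac{ds}{\alpha(s)}\quad\text{satisfies}\quad T_0:=\Theta(\infty)<\infty .
\]
Such a rate is unbounded. The solution of $\dot v=-\alpha(v)$ reaches zero at time $\Theta(v(0))<T_0$. The main example is the rate of \cite{polyakov},
\begin{equation}\label{eq:power}
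\alpha(v)=c_1v^{a_1}+c_2v^{a_2},\qquad c_1,c_2>0,\quad 0<a_2<1<a_1 .
\end{equation}
Expanding the square shows that $\alpha^2$ is convex if and only if $a_2\ge1/2$. For $a_{1,2}=1\pm1/\mu$, as in \eqref{eq:bgp},
\begin{equation}\label{eq:theta}
\Theta(v)=\frac{\mu}{\sqrt{c_1c_2}}\arctan\Big(\sqrt{c_1/c_2}\;v^{1/\mu}\Big),\qquad T_0=\frac{\pi\mu}{2\sqrt{c_1c_2}} .
\end{equation}

The following standard fact is the benchmark for estimates based on a peak bound. It follows from the comparison principle \cite{khalil} and separation of variables in $\dot v=-\alpha(v)+c_3$.

\begin{Lemma}\label{lem:peak}
Let $\alpha$ be a fixed-time rate and $c_3>0$. If $\alpha(\rho)>c_3$, every nonnegative solution of $\dot v\le-\alpha(v)+c_3$ satisfies $v(t)\le\rho$ for $t\ge\int_\rho^\infty ds/(\alpha(s)-c_3)$, and no smaller time has this property. If $\alpha(\rho)\le c_3$, no finite time has it.
\end{Lemma}

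\subsection{Disturbances Bounded in Moving Average}

Fix a fixed-time rate $\alpha$, an exponent $p\in(1,\infty)$, a window length $\tau>0$ and a budget $B>0$. Given a measurable $d\ge0$, a \emph{solution} of
\begin{equation}\label{eq:ineq}
\dot v\le-\alpha(v)+d(t)
\end{equation}
is a continuous $v\ge0$ that, on the set $\{v>0\}$, is locally absolutely continuous and satisfies \eqref{eq:ineq} almost everywhere. In applications, $v(t)=V(x(t))_+$.

\begin{Definition}
A solution on an interval starting at $0$ is \emph{admissible} if $\int_I d^p\le B$ for every subinterval $I$ of length at most $\tau$. A pair $(\rho,T)\in[0,\infty)^2$ is \emph{valid} if every admissible solution satisfies $v(t)\le\rho$ at all times $t\ge T$ in its domain.
\end{Definition}

Thus a valid pair certifies that the state is in $\{V\le\rho\}$ from time $T$ on, whatever the initial condition. Inequality \eqref{eq:bgp} is covered for every $p$ and $\tau$ by $B=\tau c_3^p$. All our lower bounds use solutions with equality in \eqref{eq:ineq}. They are therefore realized by the system $\dot x=-\operatorname{sgn}(x)\alpha(|x|)+d(t)$ with $V=|x|$. Two such solutions with the same $d$ cannot merge at a positive value, since $\alpha$ is locally Lipschitz there.

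\subsection{An Energy Inequality}

Define
\[
C_p=\frac{p^p}{(p-1)^{p-1}}>p,\qquad Q(v)=C_p\int_0^v\alpha(s)^{p-1}ds,\qquad r=Q^{-1}(B).
\]
For $a>0$ and $\lambda\ge0$, let
\[
\mathcal E_a(\lambda)=a\lambda-(p-1)(\lambda/p)^{p/(p-1)} .
\]
This function is strictly concave. It vanishes at $\lambda=0$ with slope $a$, and at $\lambda=C_pa^{p-1}$ with slope $-a/(p-1)$. Its maximum is $a^p$, attained at $\lambda=pa^{p-1}$.

For $0\le E\le a^p$, let $\lambda_-(a,E)\le\lambda_+(a,E)$ be the roots of $\mathcal E_a(\lambda)=E$, and put
\[
z_\pm=(\lambda_\pm/p)^{1/(p-1)},\qquad \ell(a,E)=\lambda_+-\lambda_- .
\]
Set $\ell=0$ when $E>a^p$ or $a=0$. Then $\ell$ is continuous, nondecreasing in $a$ and nonincreasing in $E$. For $p=2$, it equals $4\sqrt{(a^2-E)_+}$. The functions $\lambda_-$ and $-\lambda_+$ are increasing and convex in $E$. For $E<a^p$,
\begin{equation}\label{eq:deriv}
z_-<a<z_+,\qquad \partial_E\lambda_\pm=\frac1{a-z_\pm}.
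\end{equation}
The graph of $\mathcal E_a$ lies below its tangents at the two zeros and above the chords from the zeros to the maximum. Hence
\begin{equation}\label{eq:bounds}
\frac Ea\le\lambda_-\le\frac{pE}{a},\qquad
\frac{(p-1)E}{a}\le C_pa^{p-1}-\lambda_+\le\frac{(C_p-p)E}{a}.
\end{equation}
In integrals with respect to a level $s$, we write $\alpha$ for $\alpha(s)$, and $\lambda_\pm,z_\pm,\ell$ are evaluated at $(\alpha(s),E)$.

\begin{Lemma}\label{lem:energy}
Let $v$ solve \eqref{eq:ineq} on $[t_0,t_1]$, with $v(t_0)=v_0$, $v(t_1)=v_1$ and $\min v=m$. For every $0\le E\le\alpha(m)^p$,
\begin{equation}\label{eq:energy}
\int_{t_0}^{t_1}d^p\,dt\ \ge\ E(t_1-t_0)-\int_m^{v_0}\lambda_-\,ds+\int_m^{v_1}\lambda_+\,ds .
\end{equation}
In particular, $\int_{t_0}^{t_1}d^p\,dt\ge Q(v_1)-Q(m)$.

Conversely, let $v_0,v_1\ge m\ge0$ and $0\le E\le\alpha(m)^p$, and suppose that the travel time
\begin{equation}\label{eq:travel}
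\int_m^{v_0}\frac{ds}{\alpha-z_-}+\int_m^{v_1}\frac{ds}{z_+-\alpha}
\end{equation}
is finite. Then there is an \emph{extremal arc} of this duration from $v_0$ to $v_1$, with minimum $m$ and with equality in \eqref{eq:ineq} and \eqref{eq:energy}. If $E=\alpha(m)^p$, there is also such an arc of any longer duration.
\end{Lemma}

\begin{proof}
Young's inequality gives $d^p\ge\lambda(d-a)+\mathcal E_a(\lambda)$, with equality when $\lambda=pd^{p-1}$. Since $\lambda_\pm\ge0$, almost everywhere on $\{v>0\}$ we have
\begin{equation}\label{eq:young}
d^p\ge E+\lambda_\pm(\alpha(v),E)\,\dot v .
\end{equation}
If $m>0$, integrate with $\lambda_-$ up to a time at which $v=m$, and with $\lambda_+$ afterwards. If $m=0$, then $E=0$ and $\lambda_-=0$, and it suffices to integrate with $\lambda_+$ after the last zero of $v$. The particular case is $E=0$.

For the converse, descend from $v_0$ to $m$ along $\dot v=z_--\alpha(v)$ with $d=z_-$. Then ascend to $v_1$ along $\dot v=z_+-\alpha(v)$ with $d=z_+$. If $E=\alpha(m)^p$, a rest at $m$ with $d=\alpha(m)$ may be inserted. Each phase has equality in \eqref{eq:ineq} and \eqref{eq:young}.
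\end{proof}

Along an extremal arc we regard $d$ as a function of time. The next identity is responsible for the threshold $\mu=2$, which is the same for all $p$.

\begin{Lemma}\label{lem:psi}
Let $\psi(y)=y\big(C_py^{p-1}-\ell(y,1)\big)-p$ and $y_0=(p/C_p)^{1/p}$. Then $\psi$ is bounded, negative on $(0,y_0)$ and nonnegative on $(y_0,\infty)$. It is integrable, and
\[
\int_0^\infty\psi(y)\,dy=0 .
\]
\end{Lemma}

\noindent Appendix~\ref{app} contains the proof.

\section{Robust Fixed-Time Stability}\label{sec:main}

\subsection{The Smallest Residual Set}

Define
\begin{equation}\label{eq:J}
J(\rho)=\min_{E\ge0}\Big\{\tau E+\int_0^\rho\ell(\alpha(s),E)\,ds\Big\}.
\end{equation}
Every minimizer lies in $[0,\alpha(\rho)^p]$, so $J$ is continuous and $J(0)=0$.

To see that $J$ is strictly increasing, let $\rho'<\rho$ and let $E$ be a minimizer for $\rho$. If $E<\alpha(\rho)^p$, the integrand is positive near $\rho$, so $J(\rho')<J(\rho)$. Otherwise $J(\rho')\le\tau\alpha(\rho')^p<J(\rho)$. Also, $J$ is unbounded, because $J\le K$ would force $\int_0^\infty\ell(\alpha(s),K/\tau)ds\le K$, and this integral diverges. We may therefore define
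\[
r^\star=J^{-1}(B).
\]
The choice $E=0$ gives $J\le Q$, so $r^\star\ge r$.

\begin{Theorem}\label{th:level}
Let $\alpha$ be a fixed-time rate, $1<p<\infty$ and $\tau,B>0$.
\begin{itemize}
\item[(i)] For every $\rho>r^\star$, the pair $(\rho,T)$ is valid with
\[
T=\tau+\frac{p\,(T_0-\Theta(\rho))}{1-B/J(\rho)} .
\]
\item[(ii)] Every admissible solution with $v(0)=0$ satisfies $v\le r^\star$ at all times.
\item[(iii)] There is a $\tau$-periodic admissible solution with equality in \eqref{eq:ineq} and $v(0)=r^\star$. Hence no pair with $\rho<r^\star$ is valid.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Consider a window of length $\tau$ with initial value $v_0$, final value $v_1>\rho$ and minimum $m$. Put
\[
E=\alpha(m)^p,\qquad \Phi=\tau E+\int_m^{v_1}\ell\,ds .
\]
Since $\ell$ vanishes for $s<m$, we have $\Phi\ge J(v_1)>J(\rho)>B$. Inequality \eqref{eq:energy} gives $\int_{v_1}^{v_0}\lambda_-\,ds\ge\Phi-B>0$, so $E>0$ and $v_0>v_1$. By \eqref{eq:bounds} and $\Phi\ge\tau E$,
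\[
pE\big(\Theta(v_0)-\Theta(v_1)\big)\ge\Phi\Big(1-\frac B\Phi\Big)\ge\tau E\Big(1-\frac B{J(\rho)}\Big).
\]
If $v(t)>\rho$, this argument applies successively to the $k=\lfloor t/\tau\rfloor$ windows preceding $t$. It yields
\[
T_0-\Theta(\rho)>\frac{k\tau}{p}\Big(1-\frac B{J(\rho)}\Big).
\]
Therefore $t<(k+1)\tau<T$.

(ii) Prepend an arbitrarily long interval on which $v=d=0$. The solution stays admissible, so (i) gives $v\le\rho$ for every $\rho>r^\star$.

(iii) Let $E$ be a minimizer in \eqref{eq:J} for $\rho=r^\star$, and define $m\in[0,r^\star]$ by $\alpha(m)^p=E$. For $\eta>0$, minimality gives
\[
\tau\ge\int_m^{r^\star}\frac{\ell(\alpha(s),E)-\ell(\alpha(s),E+\eta)}{\eta}\,ds .
\]
Let $\eta\to0$. By Fatou's lemma and \eqref{eq:deriv}, the travel time \eqref{eq:travel} with $v_0=v_1=r^\star$ is at most $\tau$. Lemma~\ref{lem:energy} then provides an extremal arc of duration $\tau$ from $r^\star$ to $r^\star$, with $\int d^p=J(r^\star)=B$. Its periodic extension has $\int d^p=B$ on every window of length $\tau$.
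\end{proof}

\subsection{The Least Convergence Time}

For $\rho\ge r$, let $M_\rho=\{m\in(0,\rho]:Q(m)>Q(\rho)-B\}$, and define
\begin{align}
G(m,E)&=B+\int_m^\infty\lambda_-\,ds-\int_m^\rho\lambda_+\,ds,\nonumber\\
\mathcal T(\rho)&=\sup_{m\in M_\rho}\ \min_{0<E\le\alpha(m)^p}\frac{G(m,E)}{E}.\label{eq:T}
\end{align}
By \eqref{eq:bounds} and dominated convergence, $G(m,\cdot)$ is finite and continuous on $[0,\alpha(m)^p]$. It is also convex. Since $G(m,0)=B-Q(\rho)+Q(m)>0$, the minimum in \eqref{eq:T} is attained.

\begin{Theorem}\label{th:time}
Let $\alpha$ be a fixed-time rate, $1<p<\infty$, $\tau,B>0$ and $\rho\ge r$.
\begin{itemize}
\item[(i)] If $\tau\ge\mathcal T(\rho)$, the pair $(\rho,\mathcal T(\rho))$ is valid.
\item[(ii)] No pair $(\rho,T)$ with $T<\mathcal T(\rho)$ is valid.
\item[(iii)] $\mathcal T(\rho)<C_pT_0$ and $\mathcal T(r)\ge T_0+(p-1)\Theta(r)$.
\end{itemize}
In particular, if $\tau\ge C_pT_0$, then $r^\star=r$, and the valid pairs are exactly those with $\rho\ge r$ and $T\ge\mathcal T(\rho)$.
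\end{Theorem}

\begin{proof}
(i) Let $v$ solve \eqref{eq:ineq} on $[t_0,t_1]$, with $\int_{t_0}^{t_1} d^p\le B$, initial value $v_0$ and final value $v_1>\rho$. We claim that
\begin{equation}\label{eq:delay}
t_1-t_0\le\mathcal T(\rho)-\big[T_0-\Theta(v_0)\big]-\big[\Theta(v_1)-\Theta(\rho)\big].
\end{equation}
Let $m_0=\min v$. Lemma~\ref{lem:energy} gives $Q(m_0)\ge Q(v_1)-B>Q(\rho)-B\ge0$, so $m=\min\{m_0,\rho\}$ belongs to $M_\rho$. Take $0<E\le\alpha(m)^p$. In each of the cases $m=m_0$ and $m=\rho$, the inequality $\lambda_+\ge\lambda_-$ gives
\[
-\int_{m_0}^{v_0}\lambda_-\,ds+\int_{m_0}^{v_1}\lambda_+\,ds\ \ge\ -\int_m^{v_0}\lambda_-\,ds+\int_m^\rho\lambda_+\,ds+\int_\rho^{v_1}\lambda_-\,ds .
\]
Together with \eqref{eq:energy}, this yields
\[
G(m,E)\ge E(t_1-t_0)+\int_{v_0}^\infty\lambda_-\,ds+\int_\rho^{v_1}\lambda_-\,ds .
\]
Use $\lambda_-\ge E/\alpha$, divide by $E$ and minimize over $E$ to obtain \eqref{eq:delay}. Both brackets in \eqref{eq:delay} are positive. Thus an admissible solution cannot exceed $\rho$ at the end of an interval of length $\mathcal T(\rho)\le\tau$.

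(ii) Fix $m\in M_\rho$. Let $E$ attain the minimum in \eqref{eq:T}, with value $\theta$. By monotone convergence and \eqref{eq:deriv}, the left derivative $G'$ of $G(m,\cdot)$ at $E$ is the travel time \eqref{eq:travel} with $v_0=\infty$ and $v_1=\rho$. We have $G(m,E')\ge\theta E'$ for all $E'$, with equality at $E$, so $G'\le\theta$. If $E<\alpha(m)^p$, the right derivative is the same integral by dominated convergence, and then $G'=\theta$.

Follow the extremal arc for $(m,E)$, resting at $m$ for the time $\theta-G'$. This is allowed, since the rest has positive length only if $E=\alpha(m)^p$. We obtain a positive solution on $(0,\theta]$ with $v(0^+)=\infty$, $v(\theta)=\rho$ and
\[
\int_0^\theta d^p\,dt=E\theta+B-G(m,E)=B .
\]
Discard an initial interval of length $\eta>0$, and increase the resulting finite initial value while keeping $d$. The new solution is admissible and stays strictly above the old one. It therefore exceeds $\rho$ at time $\theta-\eta$. As $m$ and $\eta$ are arbitrary, (ii) follows.

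(iii) Write
\[
G=\big[B-Q(\rho)\big]+Q(m)+\int_m^\infty\lambda_-\,ds+\int_m^\rho\big(C_p\alpha^{p-1}-\lambda_+\big)ds .
\]
The bracket is nonpositive, and $Q(m)\le C_pE\,\Theta(m)$ for $E=\alpha(m)^p$. For this $E$, the upper bounds in \eqref{eq:bounds} give $G/E\le pT_0+(C_p-p)\Theta(\rho)$, which is independent of $m$ and less than $C_pT_0$.

For $\rho=r$, the bracket vanishes and $M_r=(0,r]$. The lower bounds in \eqref{eq:bounds} give $G/E\ge T_0+(p-1)\Theta(r)-p\Theta(m)$ for every allowed $E$. Let $m\to0$.

The last assertion follows from (i)--(iii), $r^\star\ge r$ and Theorem~\ref{th:level}(iii).
\end{proof}

\subsection{Closed Form and Thresholds}

We can now state the main result. Recall that $r$ solves $C_p\int_0^r\alpha^{p-1}ds=B$, and that for the rate in \eqref{eq:bgp} the quantities $\Theta$ and $T_0$ are given by \eqref{eq:theta}.

\begin{Theorem}\label{th:main}
Let $\alpha$ be a fixed-time rate, $1<p<\infty$ and $\tau,B>0$.
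\begin{itemize}
\item[(i)] If $\alpha^2$ is convex, then
\begin{equation}\label{eq:closed}
\mathcal T(r)=T_0+(p-1)\Theta(r)<pT_0 .
\end{equation}
If moreover $\tau\ge\mathcal T(r)$, in particular if $\tau\ge pT_0$, then $(r,\mathcal T(r))$ is valid and neither entry can be decreased.
\item[(ii)] If $\alpha^2$ is convex, then $(r^\star,T)$ is valid for some $T$ if and only if $\tau>p\,\Theta(r)$. In that case $r^\star=r$, and one may take
\[
T=T_0+(Np-1)\Theta(r),\qquad N=\Big\lceil\frac{T_0-\Theta(r)}{\tau-p\,\Theta(r)}\Big\rceil .
\]
\item[(iii)] For the rate \eqref{eq:power} with $a_2<1/2$, we have $\mathcal T(r)>T_0+(p-1)\Theta(r)$.
\end{itemize}
Thus, for the rate in \eqref{eq:bgp}, the equality in \eqref{eq:closed} holds if and only if $\mu\ge2$.
\end{Theorem}

\begin{proof}
Take $\rho=r$ and write $E=e^p$ with $e>0$. The scaling $\ell(ey,e^p)=e^{p-1}\ell(y,1)$ gives
\begin{equation}\label{eq:scale}
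\frac{C_pa^{p-1}-\ell(a,E)}{E}-\frac pa=\frac{\psi(a/e)}{a}.
\end{equation}
Since $B=Q(r)$, we have $G=\int_0^r(C_p\alpha^{p-1}-\ell)\,ds+\int_0^m\ell\,ds+\int_r^\infty\lambda_-\,ds$. Consequently,
\begin{equation}\label{eq:key}
\frac{G(m,E)}E-T_0-(p-1)\Theta(r)=\int_0^r\frac{\psi(\alpha/e)}{\alpha}\,ds+\frac1E\int_0^m\ell\,ds+\int_r^\infty\Big(\frac{\lambda_-}E-\frac1\alpha\Big)ds .
\end{equation}
Define $w$ on $(0,\infty)$ by $w(\alpha(s))=1/(\alpha(s)\alpha'(s))$.

(i) Choose $e=\alpha(m)$, so that the middle term on the right of \eqref{eq:key} vanishes. By \eqref{eq:scale} and the second lower bound in \eqref{eq:bounds}, the last integrand is at most $\psi(\alpha/e)/\alpha$. The right side of \eqref{eq:key} is therefore at most
\[
\int_0^\infty\frac{\psi(\alpha/e)}{\alpha}\,ds=e\int_0^\infty\psi(y)\,w(ey)\,dy .
\]
These integrals converge absolutely, as $\psi$ is bounded and $T_0<\infty$. Convexity of $\alpha^2$ means that $w$ is nonincreasing. The sign pattern in Lemma~\ref{lem:psi} then gives $\psi(y)w(ey)\le\psi(y)w(ey_0)$ for all $y$, and the integral of the latter function is zero. Hence $\mathcal T(r)\le T_0+(p-1)\Theta(r)$. The rest follows from Theorems~\ref{th:time} and \ref{th:level}(iii).

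(ii) Suppose that $\tau>p\Theta(r)$ and that $v(t)>r$ for some $t\ge T$. Divide $[t-T,t]$ into $N$ intervals of length
\[
\frac TN=p\Theta(r)+\frac{T_0-\Theta(r)}{N}\le\tau .
\]
On any of them with final value $v_1>r$, \eqref{eq:delay} and \eqref{eq:closed} give
\[
\Theta(v_0)\ge\Theta(v_1)+\frac{T_0-\Theta(r)}{N},
\]
and in particular $v_0>r$. Going backwards through all $N$ intervals yields $\Theta(v(t-T))>T_0$, which is impossible. So $(r,T)$ is valid, and $r^\star=r$.

Now suppose that $\tau\le p\Theta(r)$. Let $v^\star$ be the periodic solution in Theorem~\ref{th:level}(iii), built from a minimizer $E$. Let $v$ solve the same differential equation with $v(0)>r^\star$. It suffices to show that $v(k\tau)>r^\star$ for all integers $k\ge0$.

If $E>0$, then $v^\star$ is positive and the two solutions never meet. If $E=0$, then $B=Q(r^\star)$, so $r^\star=r$. The travel time of the arc is then $p\Theta(r)$, and it is at most $\tau$. Hence it equals $\tau$ and there is no rest. Thus $d=0$ on $[k\tau,k\tau+\Theta(r)]$, and in each period $v^\star$ vanishes only at the right endpoint of this interval. If $v(k\tau)>r$, then $v$ is still positive at that instant, so the solutions do not meet during that period. Induction on $k$ completes the argument.

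(iii) Here $w(a)\sim Ca^\gamma$ as $a\to0$, with $C>0$ and $\gamma=1/a_2-2>0$. The last two terms in \eqref{eq:key} are nonnegative, and the first is
\[
I(e)=e\int_0^{\alpha(r)/e}\psi(y)\,w(ey)\,dy .
\]
Apply dominated convergence on $(0,y_0)$ and Fatou's lemma on $(y_0,\infty)$. With Lemma~\ref{lem:psi}, this gives
\[
\liminf_{e\to0}\frac{I(e)}{e^{1+\gamma}}\ge C\int_0^\infty\psi(y)y^\gamma dy=C\int_0^\infty\psi(y)\,(y^\gamma-y_0^\gamma)\,dy>0,
\]
where the value $+\infty$ is allowed. Choose $m\in(0,r]$ so small that $I(e)>0$ for all $0<e\le\alpha(m)$. Since the minimum in \eqref{eq:T} is attained, it exceeds $T_0+(p-1)\Theta(r)$ for this $m$.
\end{proof}

The budget need not be known in advance, as the next statement shows.

\begin{Corollary}\label{cor:memory}
Let $\alpha$ be a fixed-time rate and $1<p<\infty$. Put $H=pT_0$ if $\alpha^2$ is convex, and $H=C_pT_0$ otherwise. Every solution of \eqref{eq:ineq} on $[t-H,t]$ satisfies
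\begin{equation}\label{eq:memory}
Q(v(t))\le\int_{t-H}^td(t')^p\,dt' .
\end{equation}
The statement becomes false if $Q$ is increased at any point, or if $H$ is replaced by a number less than $pT_0$.
\end{Corollary}

\begin{proof}
Apply Theorems~\ref{th:time} and \ref{th:main}(i) on $[t-H,t]$, with $\tau=H$ and any $B$ larger than the integral. An extremal arc with $E=0$ that rests at zero and then ascends to a given level, which takes less than $(p-1)T_0$, has equality in \eqref{eq:memory}. If $H<pT_0$, Theorem~\ref{th:time}(iii) gives $\mathcal T(r)>H$ for large $B$. Theorem~\ref{th:time}(ii) with $\tau=H$ then gives a solution that violates \eqref{eq:memory}.
\end{proof}

\begin{Remark}
For an additive disturbance $\phi$ and $\|\nabla V\|\le L$, one takes $d=L\|\phi\|$, as in \cite[Cor.~1]{bgp}. The gradient need not be bounded, however. Suppose that the nominal system satisfies \eqref{eq:bgp} with $c_3=0$, and that $\|\nabla V\|\le LV^\kappa$ with $0\le\kappa<1-1/\mu$. By the chain rule, $v=V^{1-\kappa}$ solves \eqref{eq:ineq} with $d=(1-\kappa)L\|\phi\|$ and with $\mu,c_1,c_2$ all multiplied by $1-\kappa$. This leaves $T_0$ unchanged. For $\mu>2$, it covers positive definite quadratic $V$ on all of $\mathbb R^n$.
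\end{Remark}

\section{Control Synthesis}\label{sec:qp}

\subsection{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+\phi(t),\qquad \int_t^{t+\tau}\|\phi\|^p\le B\quad\text{for all }t\ge0,
\end{equation}
where $f,g$ are continuous and $u$ lies in a nonempty compact polytope $\mathcal U$. The safe set is $S=\{x:h_j(x)\ge0,\ j=1,\dots,k\}$ and the goal set is $S_G=\{x:V(x)\le0\}$, with $h_j,V$ of class $C^1$. We want to keep the state in $S$ and to bring it near $S_G$ in fixed time.

Since $\phi$ may briefly exceed the control authority, no input can be relied on to stop the state at the boundary of $S$. We use a boundary layer instead, in the spirit of input-to-state safety \cite{issf}. Choose a fixed-time rate $\beta$ for the barriers, and let $\varepsilon$ be the level $r^\star$ of Theorem~\ref{th:level} for the data $(\beta,p,\tau,B)$.

\begin{Assumption}\label{as}
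There are constants $L,K>0$ such that:
\begin{itemize}
\item[1)] $\|\nabla V\|\le L$ and $\|\nabla h_j\|\le1$ on an open set containing $S$;
\item[2)] $x^T(f(x)+g(x)u)\le K(1+\|x\|^2)$ on $S\times\mathcal U$;
\item[3)] for each $x\in S$, some $u\in\mathcal U$ satisfies $L_fh_j+L_gh_ju>\beta(\varepsilon-h_j)$ for all $j$ with $h_j(x)\le\varepsilon$.
\end{itemize}
\end{Assumption}

For compact $S$, the first two conditions hold after scaling the $h_j$. Given weights $\omega_0,\dots,\omega_k,q>0$, consider the QP
\begin{subequations}\label{eq:qp}
\begin{align}
\min_{u\in\mathcal U,\ \delta\in\mathbb R^{k+1}}\quad&\tfrac12\|u\|^2+\sum_{j=0}^k\omega_j\delta_j^2+q\delta_0\\
\text{s.t.}\quad&L_fV+L_gVu\le\delta_0-\alpha(V_+),\label{eq:clf}\\
&L_fh_j+L_gh_ju\ge\beta\big((\varepsilon-h_j)_+\big)-\delta_j(h_j-\varepsilon)_+,\quad j=1,\dots,k.\label{eq:cbf}
\end{align}
\end{subequations}
On $S$, setting $\varepsilon=0$ gives the form of the QP in \cite{bgp}.

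\subsection{Closed-Loop Guarantees}

We first check feasibility and continuity, by the standard argument based on Slater's condition.

\begin{Lemma}\label{lem:qp}
Under Assumption~\ref{as}, the QP \eqref{eq:qp} has a unique solution $\zeta^*(x)=(u^*(x),\delta^*(x))$ on an open set $O\supset S$, and $\zeta^*$ is continuous on $O$.
\end{Lemma}

\begin{proof}
Let $O$ consist of the points in the open set of Assumption~\ref{as}.1 at which some $(u,\delta)$ with $u\in\mathcal U$ satisfies \eqref{eq:clf} and \eqref{eq:cbf} strictly. This set is open. It contains $S$: take $u$ from Assumption~\ref{as}.3 and all $\delta_j$ large. The cost is strongly convex, so the solution exists and is unique on $O$.

Let $x_i\to x\in O$, and let $\bar\zeta$ be strictly feasible at $x$. For $0<\eta<1$, the point $(1-\eta)\zeta^*(x)+\eta\bar\zeta$ is feasible at $x_i$ for large $i$. Hence the upper limit of the optimal costs at $x_i$ is at most the optimal cost at $x$. It follows that $\zeta^*(x_i)$ is bounded and that each of its limit points is feasible and optimal at $x$. Thus $\zeta^*(x_i)\to\zeta^*(x)$.
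\end{proof}

\begin{Theorem}\label{th:qp}
Let Assumption~\ref{as} hold and let $h_j(x(0))\ge\varepsilon$ for all $j$. Let $\alpha$ be the rate in \eqref{eq:bgp} with $\mu\ge2$ and $c_1=c_2=\pi\mu/(2T_0)$, for a chosen $T_0>0$. Then \eqref{eq:sys} with $u=u^*(x)$ has a solution, and every maximal solution has the following properties.
\begin{itemize}
\item[(i)] It is defined and lies in $S$ for all $t\ge0$.
\item[(ii)] For all $t\ge pT_0$,
\[
Q\big(V(x(t))_+\big)\le\int_{t-pT_0}^t\big(\delta_0^*+\nabla V^T\phi\big)_+^p\,dt' .
\]
\item[(iii)] Suppose also that there are $\sigma,R>0$ such that, at each $x\in S\setminus S_G$, the QP has a feasible point with $\delta_0=-\sigma$ and $\frac12\|u\|^2+\sum_{j\ge1}\omega_j\delta_j^2\le R$. Let $q\ge R/\sigma+\omega_0\sigma$. Then $V(x(t))_+$ is admissible for the budget $L^pB$. In particular, if $\tau\ge pT_0$ and $\bar r=Q^{-1}(L^pB)$, then
\[
V(x(t))\le\bar r\quad\text{for all }t\ge T_0+(p-1)\Theta(\bar r).
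\]
\end{itemize}
\end{Theorem}

\begin{proof}
Solutions in $O$ exist by Lemma~\ref{lem:qp} and Carath\'eodory's theorem. Along any of them, put $v_j=(\varepsilon-h_j(x))_+$. By \eqref{eq:cbf}, $\dot v_j\le-\beta(v_j)+\|\phi\|$ almost everywhere on $\{v_j>0\}$. Since $v_j(0)=0$, Theorem~\ref{th:level}(ii) gives $v_j\le\varepsilon$. So the solution stays in the closed set $S\subset O$. Assumption~\ref{as}.2 gives
\[
\frac{d}{dt}(1+\|x\|^2)\le(2K+\|\phi\|)(1+\|x\|^2),
\]
which excludes finite escape. This proves (i).

By \eqref{eq:clf}, $V(x(t))_+$ solves \eqref{eq:ineq} with $d=(\delta_0^*+\nabla V^T\phi)_+$. Thus (ii) is Corollary~\ref{cor:memory}.

In (iii), the optimal cost on $S\setminus S_G$ is at most $R+\omega_0\sigma^2-q\sigma\le0$. This forces $\delta_0^*\le0$ there. We may therefore take $d=L\|\phi\|$ and apply Theorem~\ref{th:main}(i).
\end{proof}

\begin{Remark}
Unlike \cite[Thm.~3]{bgp}, Theorem~\ref{th:qp} does not assume that $\phi$ is bounded, that the slack dominates it, or that the QP solution is continuous. It does ask for Assumption~\ref{as}, whose viability condition is stronger than the one in \cite{bgp}, and for the initial margin $\varepsilon$.

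For a given $\beta$, this margin cannot be reduced in general. Take $\dot x=u+\phi$, $h_1=x$, $V\equiv0$ and a large interval $\mathcal U$, and use the QP with a margin $\varepsilon'<\varepsilon$ from $x(0)=\varepsilon'$. Then $v=\varepsilon'-x$ satisfies $\dot v=-\beta(v_+)-\phi$. Let $-\phi$ be the periodic disturbance of Theorem~\ref{th:level}(iii). Since $\beta$ is strictly increasing, $v$ converges to the periodic solution. Hence $v$ eventually exceeds $\varepsilon'$, and the state leaves $S$.
\end{Remark}

\section{Example and Discussion}\label{sec:ex}

\subsection{An Example in Closed Form}

Let $\mu=2$, $c_1=c_2=1$ and $p=2$. Then
\[
\Theta(v)=2\arctan\sqrt v,\qquad T_0=\pi,\qquad Q(v)=\tfrac83v^{3/2}+\tfrac85v^{5/2}.
\]
The budget $B=64/15$ gives $r=1$. By Theorem~\ref{th:main}, the smallest residual set is reached in fixed time exactly when $\tau>\pi$, and it is then $\{V\le1\}$. For $\tau\ge3\pi/2$, the least convergence time is $3\pi/2$.

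With $\tau=5$, this budget admits pulses of height $20$ and width $0.01$ repeated every $5$ time units. Using the peak $c_3=20$, the level in \cite[Thm.~2]{bgp} exceeds $397$. By Lemma~\ref{lem:peak}, no estimate based on the peak alone can go below $\alpha^{-1}(20)\approx6.7$. Our level is $1$.

\subsection{Comparison with Peak Bounds}

Let $B=\tau c_3^p$, so that $c_3$ bounds the moving $L^p$ mean of $d$. The integral in \eqref{eq:J} is positive for $E<\alpha(\rho)^p$, so $J(\rho)/\tau\to\alpha(\rho)^p$ as $\tau\to0$. Hence $r^\star\to\alpha^{-1}(c_3)$. Every level that can be guaranteed in fixed time under $d\le c_3$ can therefore be guaranteed under the weaker moving-average bound, for a short enough window.

For a fixed long window and the rate in \eqref{eq:bgp}, the level $r^\star=r$ has order $c_3^{p/(p-(p-1)/\mu)}$ as $c_3\to0$, and order $c_3^{p/(p+(p-1)/\mu)}$ as $c_3\to\infty$. The corresponding orders in \cite[Thm.~2]{bgp} are $c_3$ and $c_3^\mu$. Our set is thus smaller in both regimes, although the disturbance class is larger.

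We also note that the level in \cite[Thm.~2]{bgp} needs a strict margin in some cases. For $\mu=2$, $c_1=4$ and $c_2=c_3=1$, it is $c_3/(2\sqrt{c_1c_2})=1/4=\alpha^{-1}(c_3)$, which Lemma~\ref{lem:peak} excludes. None of our proofs uses that theorem.

\section{Conclusion}\label{sec:con}

We determined the smallest residual set implied by a fixed-time Lyapunov inequality whose perturbation is bounded in moving $L^p$ average, and the least convergence time for long windows. For rates with convex square, we obtained this time in closed form and found the exact condition under which the smallest set is reached in fixed time. Under Assumption~\ref{as}, the same estimates set the safety margin of an input-constrained QP. For windows shorter than $\mathcal T(\rho)$, we have only upper and lower bounds on the least convergence time, and its exact value remains open.

\begin{thebibliography}{99}

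\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{polyakov} A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Automatic Control}, vol.~57, no.~8, pp.~2106--2110, 2012.

\bibitem{gap} K.~Garg, E.~Arabi, and D.~Panagou, ``Fixed-time control under spatiotemporal and input constraints: A quadratic programming based approach,'' \emph{Automatica}, vol.~141, 110314, 2022.

\bibitem{bgp} M.~Black, K.~Garg, and D.~Panagou, ``A quadratic program based control synthesis under spatiotemporal constraints and non-vanishing disturbances,'' in \emph{59th IEEE Conference on Decision and Control}, 2020. arXiv:2004.01169.

\bibitem{jiang} B.~Jiang, Q.~Hu, and M.~I. Friswell, ``Fixed-time attitude control for rigid spacecraft with actuator saturation and faults,'' \emph{IEEE Trans. Control Systems Technology}, vol.~24, no.~5, 2016.

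\bibitem{lopez} F.~Lopez-Ramirez, D.~Efimov, A.~Polyakov, and W.~Perruquetti, ``Finite-time and fixed-time input-to-state stability: Explicit and implicit approaches,'' \emph{Systems \& Control Letters}, vol.~144, 2020.

\bibitem{tang} M.~Tang, M.~Krstic, and J.~I. Poveda, ``Fixed-time input-to-state stability for singularly perturbed systems via composite Lyapunov functions,'' arXiv:2412.16797, 2024.

\bibitem{aldana} R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, E.~Jim\'enez-Rodr\'iguez, J.~D. S\'anchez-Torres, and M.~Defoort, ``Enhancing the settling time estimation of a class of fixed-time stable systems,'' \emph{Int. J. Robust and Nonlinear Control}, vol.~29, pp.~4135--4148, 2019.

\bibitem{chen} J.~Chen and W.~Sun, ``Tighter settling-time bounds for fixed-time stable systems,'' \emph{Kybernetika}, vol.~62, no.~3, pp.~546--559, 2026.

\bibitem{gp} K.~Garg and D.~Panagou, ``Robust control barrier and control Lyapunov functions with fixed-time convergence guarantees,'' in \emph{American Control Conference}, 2021, pp.~2292--2297.

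\bibitem{dorsey} A.~Dorsey, K.~Garg, and A.~Goel, ``Reach-stabilize control of control-affine systems with unknown affine parameters,'' arXiv:2610.11900, 2026.

\bibitem{sontag} E.~D. Sontag, ``Comments on integral variants of ISS,'' \emph{Systems \& Control Letters}, vol.~34, pp.~93--100, 1998.

\bibitem{angeli} D.~Angeli and D.~Ne\v{s}i\'c, ``Power characterizations of input-to-state stability and integral input-to-state stability,'' \emph{IEEE Trans. Automatic Control}, vol.~46, no.~8, 2001.

\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--351, 1972.

\bibitem{fw} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd~ed. Springer, 2012.

\bibitem{bct} A.~Baule, E.~G.~D. Cohen, and H.~Touchette, ``A path integral approach to random motion with nonlinear friction,'' \emph{J. Physics A}, vol.~43, 025003, 2010.

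\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{issf} S.~Kolathaya and A.~D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Systems Letters}, vol.~3, no.~1, pp.~108--113, 2019.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:psi}}\label{app}

\begin{proof}
For $y\le1$, we have $\psi(y)=C_py^p-p$, and $y_0<1$. For $y\ge1$, adding the two chains in \eqref{eq:bounds} with $E=1$ gives $0\le\psi(y)\le C_p-p$. This proves boundedness and the sign pattern. It remains to show that $\int_0^A\psi\to0$ as $A\to\infty$; integrability then follows from the sign pattern.

With $\lambda=pz^{p-1}$, the equation $\mathcal E_y(\lambda)=1$ reads
\[
y=Y(z):=\frac{(p-1)z+z^{1-p}}{p}.
\]
The function $Y$ decreases on $(0,1]$ and increases on $[1,\infty)$, with $Y(1)=1$. For $A>1$, let $z_-<1<z_+$ be the solutions of $Y(z)=A$. Substituting $y=Y(z)$ on the two branches gives
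\[
\int_1^Ay\,\ell(y,1)\,dy=\int_{z_-}^{z_+}pz^{p-1}Y(z)Y'(z)\,dz .
\]
The integrand on the right equals $\frac{p-1}{p}\big[(p-1)z^p+2-p-z^{-p}\big]$, which is the derivative of
\[
P(z)=\frac{(p-1)^2}{p(p+1)}z^{p+1}+\frac{(p-1)(2-p)}{p}z+\frac{z^{1-p}}{p}.
\]
Therefore
\begin{equation}\label{eq:app}
\int_0^A\psi(y)\,dy=\frac{C_pA^{p+1}}{p+1}-pA-P(z_+)+P(z_-).
\end{equation}

As $A\to\infty$, we have $z_-\to0$ and $z_+\to\infty$. The equations $Y(z_\pm)=A$ give $z_-^{1-p}/p=A+o(1)$ and $(p-1)z_+/p=A+o(1)$. Hence
\[
P(z_-)=A+o(1),\qquad P(z_+)=\frac{(p-1)^2}{p(p+1)}z_+^{p+1}+(2-p)A+o(1).
\]
Next, $A=\frac{p-1}{p}z_+\big(1+\frac{z_+^{-p}}{p-1}\big)$. Since $p>1$,
\[
\frac{C_pA^{p+1}}{p+1}=\frac{(p-1)^2}{p(p+1)}z_+^{p+1}\Big(1+\frac{p+1}{p-1}z_+^{-p}+O(z_+^{-2p})\Big)=\frac{(p-1)^2}{p(p+1)}z_+^{p+1}+A+o(1).
\]
Substitution in \eqref{eq:app} gives
\[
\int_0^A\psi(y)\,dy=A-pA-(2-p)A+A+o(1)=o(1).\qedhere
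\]
\end{proof}

\end{document}
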